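# Estimating log-concave Gibbs coefficients without exact energies

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gibbs distribution with energies in $\{0,\dots,n\}$ has partition function $Z(\beta)=\sum_k c_ke^{\beta k}$. Suppose that the coefficients are positive and log-concave, and that the available range of $\beta$ is polynomially bounded and wide enough to make each energy a mode, with a unit margin. Harris and Kolmogorov showed that polynomially many samples then give all ratios $c_k/c_\ell$ to relative error $\varepsilon$. We determine how much of this result survives when the oracle does not report exact energies.

If $Z(\beta)$ can be evaluated to relative error $\eta$, and $n\ge\log^2(1/\eta)$, then the best possible accuracy as $\eta\to0$ is
$$\varepsilon=\frac{\kappa+o(1)}{\log\log(1/\eta)}.$$
Here $\kappa=0.8801\ldots$ is $\pi$ times Bernstein's constant from approximation theory.

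If instead each sampled energy carries Gaussian noise of standard deviation $\tau\le n^{O(1)}$, there is a threshold. For $\tau=O(\sqrt{\log n})$, polynomially many samples still give any inverse-polynomial accuracy. For $\tau/\sqrt{\log n}\to\infty$, they give accuracy $(\kappa+o(1))/\log\log n$ and no better, although the partition ratio remains easy to estimate. The upper bounds count oracle calls, not running time.

## 1 Introduction

Let $H:\Omega\to\{0,\dots,n\}$ be a Hamiltonian on a finite set, and let $c_k$ be the total weight of the states of energy $k$. Under the Gibbs distribution with parameter $\beta$, the energy has law
$$\mu_\beta(k)=\frac{c_ke^{\beta k}}{Z(\beta)},\qquad Z(\beta)=\sum_{k=0}^n c_ke^{\beta k}.$$
Harris and Kolmogorov [10] studied two tasks for an algorithm that can draw from $\mu_\beta$. The problem $P_{\rm ratio}$ asks for ratios of values of $Z$. The problem $P_{\rm coef}$ asks for the coefficients, or density of states, up to scaling.

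We work in the setting of their counting applications. For $n,B\ge1$, let $\mathcal C(n,B)$ be the set of positive real log-concave sequences $c_0,\dots,c_n$ with $|\log(c_{k+1}/c_k)|\le B-1$ for all $k<n$. Queries range over $\beta\in[-B,B]$. An algorithm *solves $P_{\rm coef}$ with accuracy $\varepsilon$* if, for each $c\in\mathcal C(n,B)$, with probability at least $3/4$ it returns a positive vector $\hat c$ such that
$$\left|\log\frac{\hat c_k}{\hat c_\ell}-\log\frac{c_k}{c_\ell}\right|\le\varepsilon\qquad\text{for all }k,\ell.$$
By [10, Theorem 45], $\tilde O(nB/\varepsilon^2)$ exact samples are enough.

That algorithm combines estimates of partition ratios with a histogram of the sampled energies. One might hope to dispense with the histogram, since log-concavity prevents the coefficients from oscillating. An approximation scheme for $Z$ would then give one for the coefficients. So would a physical experiment that measures energy imprecisely. We model these two situations as follows.

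- An *$\eta$-counting oracle* answers a query $\beta$ with an arbitrary number $\hat Z(\beta)$ satisfying $|\log\hat Z(\beta)-\log Z(\beta)|\le\eta$.
- A *$\tau$-noisy oracle* answers a query $\beta$ with $k+\tau\xi$, where $k\sim\mu_\beta$ and $\xi\sim N(0,1)$ are fresh and independent. The value $\tau$ is known.

**Related work.** Lower bounds for the exact oracle appear in [14, 10, 11]. Guo, Liu, Yang, Yin and Zhang [9] recently showed that the remaining logarithmic factor for $P_{\rm ratio}$ with real-valued Hamiltonians is necessary over a broad range of parameters. All of these bounds are polynomial in $1/\varepsilon$.

Jain, Perkins, Sah and Sawhney [13] extract coefficients from partition functions for matchings and independent sets in bounded-degree graphs. They use local central limit theorems and evaluations at complex parameters, neither of which is available here. Gaussian deconvolution of a single smooth density has rates that are powers of $1/\log T$ in the sample size $T$ [6, 7]. Our lower bound must also withstand adaptively chosen temperatures.

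The closest antecedent of our rate is in weighted approximation. Polynomials of degree $m$ approximate Lipschitz functions under the weight $e^{-|x|}$ only at rate $1/\log m$. See Freud, Giroux and Rahman [8], Lubinsky [15], and Bizeul and Klartag [3], who derive the rate from analytic functions on a strip. We use the same mechanism. The additional work is to keep both hard sequences log-concave, to control all temperatures at once, to show that no log-concave shape is worse, and to identify the constant.

### 1.1 Our contribution

Define
$$\kappa_0=\inf\Big\{\sup_{x\in\mathbb R}\big||x|-U(x)\big| : U\text{ entire of exponential type at most }1\Big\},\qquad \kappa=\pi\kappa_0.$$
The number $\kappa_0=0.28016\ldots$ is Bernstein's constant [2, 18]. It equals the limit of $m$ times the error of best degree-$m$ approximation to $|x|$ on $[-1,1]$; see [16].

Our main result determines what a counting oracle reveals.

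**Theorem 1.** *Fix $\delta\in(0,\frac12)$, and let $\eta$ be sufficiently small in terms of $\delta$.*

*(a) For all $n$ and $B$, problem $P_{\rm coef}$ can be solved deterministically with accuracy $\frac{\kappa+\delta}{\log\log(1/\eta)}$ using $O(nB/\eta)$ non-adaptive queries to an $\eta$-counting oracle.*

*(b) If $n\ge\log^2(1/\eta)$ and $B\ge2$, then no algorithm achieves accuracy $\frac{\kappa-\delta}{\log\log(1/\eta)}$, however many queries it makes.*

So for large $n$, accuracy $\varepsilon$ requires precision $1/\eta=\exp\exp((\kappa+o(1))/\varepsilon)$. The next two results give the corresponding bounds for sampling.

**Theorem 2.** *Fix $\delta\in(0,\frac12)$, let $T$ be sufficiently large in terms of $\delta$, and let $\varepsilon\in(0,1)$. Problem $P_{\rm coef}$ can be solved with $T\cdot\mathrm{poly}(n,B,1+\tau,1/\varepsilon)$ samples from a $\tau$-noisy oracle if either*

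*(a) $\varepsilon\ge\frac{\kappa+\delta}{\log\log T}$, or*

*(b) $\tau^2\le\frac{\log T}{\pi^2}$.*

**Theorem 3.** *For each $\delta\in(0,\frac12)$ there is a constant $C$ with the following property. Let $T\ge C$, $n\ge\log^2T$ and $B\ge2$. Any algorithm for $P_{\rm coef}$ with a $\tau$-noisy oracle has expected sample complexity above $T$ on some instance if either*

*(a) $\varepsilon\le\frac{\kappa-\delta}{\log\log T}$ and $\tau^2\ge C\log T$, or*

*(b) $\varepsilon\le\frac1{C\log\log T}$ and $\tau^2\ge(1+\delta)\frac{\log T}{\pi^2}$.*

Thus neither of the constants $\kappa$ and $\pi^2$ in Theorem 2 can be improved. For polynomial budgets the statement is simpler.

**Corollary 4.** *Suppose that $2\le B\le n^{O(1)}$ and $\tau\le n^{O(1)}$.*

*(a) If $\tau=O(\sqrt{\log n})$, then $P_{\rm coef}$ can be solved with $\mathrm{poly}(n,1/\varepsilon)$ noisy samples.*

*(b) If $\tau/\sqrt{\log n}\to\infty$, then for each fixed $\delta\in(0,\frac12)$, polynomially many noisy samples suffice for accuracy $\frac{\kappa+\delta}{\log\log n}$ but not for accuracy $\frac{\kappa-\delta}{\log\log n}$.*

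The two applications in [10] have more structure than log-concavity. Counts of connected subgraphs are ultra-log-concave [1, 4], and counts of matchings form a real-rooted polynomial [12]. Only the second property removes the obstruction.

**Theorem 5.** *(a) If $B\ge2+\log n$, then Theorems 1(b) and 3 hold even under the promise that $c_k/\binom nk$ is log-concave.*

*(b) Under the promise that $\sum_kc_kx^k$ is real-rooted, an $\eta$-counting oracle gives accuracy $\eta^{1/1000}$ for all $\eta$ below an absolute constant. Under the same promise, $\mathrm{poly}(n,B,1+\tau,1/\varepsilon)$ noisy samples give accuracy $\varepsilon$.*

Finally, a weaker separation holds without oracles.

**Theorem 6.** *Unless $\mathsf{UP}\cap\mathsf{coUP}\subseteq\mathsf{BPP}$, there is a family of positive log-concave sequences, with coefficients computable in $\#\mathsf P$, that has an FPTAS for $Z(\beta)$ at all rational $e^\beta>0$ but no FPRAS for the coefficients.*

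The oracle lower bounds allow queries at every real $\beta$. In the upper bounds we have not optimized the polynomial factors, and we make no claim about running time.

### 1.2 Proof overview

Suppose that $c$ and $c'$ have nearly equal partition functions. Fix an index $k$, and suppose that the slope of $\log c$ drops by about $2\theta$ near $k$. After a change of temperature and a rescaling, $c_k=1$ and the sequence decays at rate $\theta$ on both sides. The parameter $\theta$ now plays two opposing roles.

First, the decay makes the difference of the two partition functions bounded on a complex strip of half-width $\theta$. Its smallness on the real axis spreads along this strip. As a result, $c-c'$ has essentially no frequencies below $\omega\approx\frac{2\theta}\pi\log\log\frac1\eta$.

Second, log-concavity limits the total second difference of $c-c'$ near $k$ to about $4\theta$. A function $f$ with no frequencies below $\omega$ satisfies $|f(0)|\le\frac{\kappa_0}{2\omega}\|f''\|_1$. When these estimates are combined, $\theta$ cancels and leaves $\kappa/\log\log\frac1\eta$.

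For the lower bounds we make both steps tight at once. The hard instances look locally like $e^{-\theta|x|}$, with the corner rounded in two different ways.

### 1.3 Miscellaneous formulas and definitions

- We write $Z(\beta\mid c)$ when the instance matters, and we define
$$Z_\tau(\alpha\mid c)=\sum_kc_ke^{\alpha k-k^2/(2\tau^2)}.$$
- We write $\nabla^2f_x=f_{x+1}-2f_x+f_{x-1}$. The *slopes* of a positive sequence $c$ are the numbers $\log(c_{x+1}/c_x)$. Its *curvature* at $x$ is $-\nabla^2(\log c)_x$.
- Fourier transforms are $\hat f(t)=\int f(x)e^{itx}dx$ for functions and $\hat g(t)=\sum_xg_xe^{itx}$ for sequences.
- We use the Paley–Wiener–Schwartz theorem [17]: a tempered distribution has Fourier transform supported in $[-1,1]$ if and only if it is the restriction of an entire function of exponential type at most $1$ with polynomial growth on $\mathbb R$.
- Implied constants and $o(1)$ terms may depend on parameters declared fixed. They never depend on $n$, $B$, $\tau$ or the instance.

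We also need a standard form of the two-constants theorem.

**Lemma 7.** *Let $F$ be entire, with $|F|\le M$ on the strip $|\mathrm{Re}\,s|\le w$ and $|F|\le e^{-\Lambda}M$ on the segment $[-w,w]$, where $\Lambda>0$. Then for real $t$,*
$$|F(it)|\le M\exp\big(-\Lambda e^{-\pi|t|/(2w)}\big).$$

*Proof.* On the half-strip $|\beta|\le w$, $t\ge0$, consider
$$\log\frac{|F(\beta+it)|}M+\Lambda\cos\Big(\frac{\pi\beta}{2w}\Big)e^{-\pi t/(2w)}.$$
This function is subharmonic, bounded above, and non-positive on the boundary. By the Phragmén–Lindelöf principle it is non-positive throughout. The lower half-strip is symmetric. ∎

## 2 Main ingredients

Theorems 1–3 follow from two statements about pairs of sequences. We state them here and prove them in Sections 4 and 5.

**Theorem 8.** *Fix $\delta>0$, and let $\eta$ be sufficiently small. If $c,c'\in\mathcal C(n,B)$ satisfy $|\log Z(\beta\mid c)-\log Z(\beta\mid c')|\le\eta$ for all $\beta\in[-B,B]$, then*
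$$\max_k\Big|\log\frac{c_k}{c'_k}\Big|\le\frac{\kappa+\delta}{\log\log(1/\eta)}.$$

The converse starts from a sequence without low frequencies. A *seed with gap $\omega\in(0,\pi)$* is a real sequence $g\in\ell^1(\mathbb Z)$ such that $g_0>0$, $\|\nabla^2g\|_1=1$, and $\hat g$ vanishes on $[-\omega,\omega]$.

**Theorem 9.** *Fix a seed $g$ with gap $\omega$, and fix $t_0\in(0,\omega)$ and $\lambda\in(0,1)$. For sufficiently large $\Lambda$ and every $n\ge\Lambda^{3/2}$, there are $c^+,c^-\in\mathcal C(n,2)$, with average $b$, that have the following properties.*

*(a) No vector $\hat c$ estimates both $c^+$ and $c^-$ with accuracy*
$$\varepsilon^*=\frac{2\pi\lambda^5(\omega-t_0)g_0}{\log\Lambda}.$$

*(b) For all real $\beta$,*
$$\left|\frac{Z(\beta\mid c^\pm)}{Z(\beta\mid b)}-1\right|\le e^{-\Lambda}.$$

*(c) For all real $\alpha$ and all $\tau\ge1$,*
$$\left|\frac{Z_\tau(\alpha\mid c^\pm)}{Z_\tau(\alpha\mid b)}-1\right|\le\Lambda^2\big(e^{-\Lambda}+e^{-\tau^2t_0^2/2}\big).$$

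*There is also such a pair in $\mathcal C(n,2+\log n)$ for which both sequences $c^\pm_k/\binom nk$ are log-concave.*

The seeds are supplied by the following lemma, proved in Appendix A.

**Lemma 10.** *(a) There is a seed with any given gap $\omega\in(0,\pi)$.*

*(b) For each $\lambda\in(0,1)$ there is a seed $g$, with some gap $\omega$, such that $\omega g_0\ge\lambda\kappa_0/2$.*

## 3 Solving $P_{\rm coef}$

### 3.1 Using a counting oracle

**Algorithm 1.** Input: an $\eta$-counting oracle.

1. Query $\hat Z(\beta)$ on a grid of $O(nB/\eta)$ points covering $[-B,B]$ with spacing at most $\eta/n$.
2. Let $\mathcal S$ be the set of $c'\in\mathcal C(n,B)$ with $|\log Z(\beta\mid c')-\log\hat Z(\beta)|\le\eta$ at every grid point.
3. For each $k$, let $\log\hat c_k$ be the midpoint of $\inf_{c'\in\mathcal S}\log c'_k$ and $\sup_{c'\in\mathcal S}\log c'_k$.

*Proof of Theorem 1(a).* The true instance lies in $\mathcal S$. The derivative of $\log Z$ lies in $[0,n]$, so the log-partition functions of any two members of $\mathcal S$ differ by at most $3\eta$ on $[-B,B]$.

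Apply Theorem 8 with $3\eta$ and $\delta/2$. For small $\eta$, each range in line 3 has length at most $\varepsilon=(\kappa+\delta)/\log\log(1/\eta)$. Hence $|\log(\hat c_k/c_k)|\le\varepsilon/2$ for all $k$, which gives accuracy $\varepsilon$ for the ratios. ∎

### 3.2 Using a noisy oracle

Noise does little harm to $P_{\rm ratio}$, because thermodynamic integration needs only mean energies.

**Proposition 11.** *With $O(n^2B^4(n^2+\tau^2)\eta^{-4})$ noisy samples one can compute, with probability at least $3/4$, valid answers to all queries of Algorithm 1 for the rescaled instance $c/Z(-B)$.*

*Proof.* For a grid point $\beta$, query a uniformly random point of $[-B,\beta]$ and let $Y$ be the answer. Since $(\log Z)'$ is the mean energy, $(\beta+B)Y$ has expectation $\log(Z(\beta)/Z(-B))$. Its second moment is at most $4B^2(n^2+\tau^2)$.

If the grid has $m$ points, average $\lceil16mB^2(n^2+\tau^2)/\eta^2\rceil$ independent copies for each point. Chebyshev's inequality and a union bound finish the proof. ∎

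*Proof of Theorem 2.* For (a), take $\eta=T^{-1/4}$. Combine Proposition 11 with Algorithm 1, using Theorem 1(a) with $\delta/2$.

For (b), use the deconvolution kernel
$$D(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(ty)\,e^{\tau^2t^2/2}\,dt.$$
If $Y$ is the answer to a query $\beta$, then $\mathbb E[D(Y-k)]=\mu_\beta(k)$. Also $|D|\le e^{\pi^2\tau^2/2}\le\sqrt T$.

Take a grid of $O(nB)$ points covering $[-B,B]$ with spacing at most $1/n$. By Chebyshev's inequality and a union bound, $T\cdot\mathrm{poly}(n,B,1/\varepsilon)$ samples estimate every $\mu_\beta(k)$ on the grid to within $\zeta=\varepsilon/(100n(n+1))$, with probability at least $3/4$.

Fix $k<n$. At $\beta=\log(c_k/c_{k+1})$, both $k$ and $k+1$ are modes. Since $|\partial_\beta\log\mu_\beta(j)|\le n$ for every $j$, both have mass at least $1/(e(n+1))$ at the nearest grid point. Choose the grid point that maximizes the smaller of their two estimated masses. Both true masses there are at least
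$$\frac1{e(n+1)}-2\zeta\ge\frac1{3(n+1)}.$$
The identity $c_{k+1}/c_k=e^{-\beta}\mu_\beta(k+1)/\mu_\beta(k)$ now gives $\log(c_{k+1}/c_k)$ to within $\varepsilon/n$. Summing these estimates solves $P_{\rm coef}$. ∎

## 4 Proof of Theorem 8: stability of the coefficients

The constant $\kappa_0$ enters through the following kernel, which is constructed in Appendix B. Here $\delta_0$ is the Dirac mass at the origin.

**Lemma 12.** *Fix $\lambda\in(0,1)$. For each $S\ge1$ there is a continuous function $J$ supported in $[-S,S]$, with $|J|\le\kappa_0/(2\lambda)$, such that $J''=\delta_0-P$ for a smooth function $P$ satisfying*
$$\sup_{|t|\le1/\lambda}|\hat P(t)|=O(S),\qquad\int_{|t|>1/\lambda}|\hat P(t)|\,dt=O(S^{-6}).$$

Fix $\lambda\in(0,1)$, and put $L=\log\log(1/\eta)$ and $\rho=L^{-1/2}$. Let $E=\max_k|\log(c_k/c'_k)|$. Shift the indices so that this maximum is attained at $0$.

**Choosing a scale.** Let $s_x=\log(c_{x+1}/c_x)$. We set $s_x=+\infty$ to the left of the support, and $s_x=-\infty$ from its right endpoint onward.

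For $r\ge0$, let $K_r(c)=s_{-r-1}-s_r$. This is the total curvature of $c$ on $[-r,r]$. Put $K_r=\max\{K_r(c),K_r(c')\}$ and $K_{-1}=0$.

Let $R\ge0$ be the least integer with $(R+1)K_R\ge\rho$. It exists because $K_r=\infty$ for large $r$. Define
$$2\theta=\max\{K_{R-1},\ \rho/(R+1)\}.$$
The minimality of $R$ gives
$$K_{R-1}\le2\theta\le K_R,\qquad\rho\le2\theta(R+1)\le2\rho.\tag{1}$$
In particular, $[-R,R]$ lies in the support. By symmetry, assume that $K_R(c)\ge2\theta$.

By (1), some interval of length $2\theta$ inside $[s_R,s_{-R-1}]$ contains all slopes of $c$ within $[-R,R]$. If $R=0$, choose it to contain a finite endpoint of $[s_0,s_{-1}]$. Let $-\beta_0$ be its midpoint. The interval contains a finite slope of $c$, and $2\theta\le1$, so $[\beta_0-\theta,\beta_0+\theta]\subseteq[-B,B]$.

Define the following sequences, extended by zero outside the support:
$$a_x=\frac{c_xe^{\beta_0x}}{c_0},\qquad a'_x=\frac{c'_xe^{\beta_0x}}{c_0},\qquad f_x=a_x-a'_x.$$
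Then $a_0=1$. The slopes of $a$ within $[-R,R]$ lie in $[-\theta,\theta]$, and outside this window $a$ decays at rate at least $\theta$. So for large $L$,
$$a_x\le e^{2\theta R-\theta|x|}\le2e^{-\theta|x|}.\tag{2}$$
Put $F(s)=\sum_xf_xe^{sx}$ and $\omega=2\lambda^3\theta L/\pi$.

**Proposition 13.** *We have $\|f\|_1=O(1/\theta)$. For large $L$, we also have $|F(it)|\le L^{-10}/\theta$ whenever $|t|\le\omega/\lambda$.*

*Proof.* Let $M=3\max_{|\beta|\le\lambda\theta}\sum_xa_xe^{\beta x}$. By (2), $M=O(1/\theta)$.

For $|\beta|\le\theta$, the sums $\sum a_xe^{\beta x}$ and $\sum a'_xe^{\beta x}$ agree within a factor $e^{\pm\eta}$. Hence $\|f\|_1\le M$, and $|F|\le M$ on the strip $|\mathrm{Re}\,s|\le\lambda\theta$. On the real segment of this strip, $|F|\le\eta M$.

Apply Lemma 7 with $\Lambda=e^L$ and $w=\lambda\theta$. For $|t|\le\omega/\lambda$ it gives $|F(it)|\le M\exp(-e^{(1-\lambda)L})$. ∎

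Suppose first that $\omega/\lambda\ge\pi$. Then $\theta\ge1/L$, and Fourier inversion gives $|f_0|\le L^{-9}$. So $E=O(L^{-9})$ and we are done.

From now on assume that $\omega/\lambda<\pi$. Then $\theta=O(1/L)$, so (1) gives $R\ge1$ and
$$S:=\omega R=\Theta(\sqrt L).$$

**Proposition 14.** $\displaystyle\sum_{|x|<R}|\nabla^2f_x|\le2\theta(a_0+a'_0)(1+O(\rho))$.

*Proof.* The sequence $\log(a'_x/a_x)$ has an extremum at the interior point $0$. Therefore one slope of $a'$ adjacent to $0$ is at least $-\theta$, and one is at most $\theta$. By (1), the slopes of $a'$ within $[-R,R]$ span at most $2\theta$. So they all lie in $[-3\theta,3\theta]$.

Let $p$ be either $a$ or $a'$. Since $\theta R\le\rho$, we have $p_x=p_0(1+O(\rho))$ for $|x|\le R$. For $|x|<R$, expanding the two neighboring ratios gives
$$\nabla^2p_x=p_x\big(\nabla^2(\log p)_x+O(\theta^2)\big).$$
The curvatures of $p$ at these points are non-negative and sum to at most $2\theta$. The error terms sum to $O(R\theta^2)=O(\rho\theta)$. Thus $\sum_{|x|<R}|\nabla^2p_x|\le2\theta p_0(1+O(\rho))$. Add the bounds for $a$ and $a'$. ∎

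*Proof of Theorem 8.* Extend $f$ to $\mathbb R$ by linear interpolation. The extension has second derivative $\sum_x(\nabla^2f_x)\delta_x$ and Fourier transform $F(it)\big(\frac{\sin(t/2)}{t/2}\big)^2$.

Take $J$ and $P$ from Lemma 12 with $S=\omega R$. Integrating $f''$ against $J(\omega x)/\omega$ gives
$$f_0=\frac1\omega\sum_{|x|<R}J(\omega x)\nabla^2f_x+\int\omega P(\omega x)f(x)\,dx.\tag{3}$$
By Parseval's identity, the integral is at most $\frac1{2\pi}\int|\hat P(-t/\omega)|\,|F(it)|\,dt$ in absolute value. We split this at $|t|=\omega/\lambda$ and use Proposition 13 and Lemma 12.

- The low frequencies contribute $O(\omega SL^{-10}/\theta)$.
- The high frequencies contribute $O(\omega S^{-6}/\theta)$.

Since $\omega/\theta=O(L)$ and $S=\Theta(\sqrt L)$, both terms are $O(L^{-2})$.

Now divide (3) by $a_0+a'_0\ge1$ and apply Proposition 14:
$$\tanh\frac E2=\frac{|f_0|}{a_0+a'_0}\le\frac{\kappa_0\theta}{\lambda\omega}(1+O(\rho))+O(L^{-2})=\frac{\kappa+o(1)}{2\lambda^4L}.$$
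So $E\le(\kappa+o(1))/(\lambda^4L)$. Choosing $\lambda$ close to $1$ proves the theorem. ∎

## 5 Proof of Theorem 9: constructing a hard pair

Fix $g,\omega,t_0,\lambda$ as in the theorem. Put $d=\omega-t_0$, and fix $t_1,t_2$ with $t_0+\lambda d<t_1<t_2<\omega$. Define
$$a=\frac{\log\Lambda}{\lambda d},\qquad\theta=\frac{\lambda\pi}{2a},\qquad\theta_0=\lambda\theta,\qquad\nu=\frac{\theta-\theta_0}2,\qquad N=\lceil2\Lambda/\nu\rceil.$$
Thus $\theta,\theta_0,\nu=\Theta(1/\log\Lambda)$ and $N=\Theta(\Lambda\log\Lambda)$. Throughout this section, $\Lambda$ is sufficiently large.

### 5.1 The perturbation

We first change the seed slightly, so that its Laplace transform becomes very small near the real axis.

**Proposition 15.** *There is a real sequence $f$, supported in $[-N,N]$, with the following properties.*

*(a) The sequence $u_x=e^{\theta_0|x|}f_x$ converges to $g$ in $\ell^1$ as $\Lambda\to\infty$.*

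*(b) For all real $\beta$ and all $|t|\le t_0$,*
$$\Big|\sum_xf_xe^{(\beta+it)x}\Big|\le e^{-\Lambda}\sum_{|x|\le N}e^{\beta x-\theta_0|x|}.$$

*Proof.* Until the last step, we consider $s=\beta+it$ in the strip $|\beta|\le\theta$.

*Step 1: damping the seed.* Put $F_0(s)=\sum_xg_xe^{-\theta^2x^2+sx}$ and $C_0=e^{1/4}\|g\|_1$. Let $W\sim N(0,2\theta^2)$. Completing the square gives
$$F_0(s)=e^{\beta^2/(4\theta^2)}\,\mathbb E\big[e^{-iW\beta/(2\theta^2)}\,\hat g(t+W)\big].$$
Since $\hat g$ vanishes on $[-\omega,\omega]$, we get
$$|F_0(s)|\le C_0\ \text{ for all }t,\qquad|F_0(s)|\le2C_0e^{-(\omega-t_2)^2/(4\theta^2)}\ \text{ for }|t|\le t_2.\tag{4}$$

*Step 2: an analytic cutoff.* Define
$$h(s)=\sum_{j\in\mathbb Z}\frac1{\cos(a(s-2\pi ij))},\qquad G(s)=\exp\big(-e^{at_1}h(s)\big).$$
Let $\gamma=\cos(\lambda\pi/2)>0$. From $\cos(as)=\cos(a\beta)\cosh(at)-i\sin(a\beta)\sinh(at)$ we obtain
$$\mathrm{Re}\,\frac1{\cos(as)}\ge\gamma e^{-a|t|},\qquad\Big|\frac1{\cos(as)}\Big|\le\frac2\gamma e^{-a|t|}.$$
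The function $h$ is analytic for $|\beta|<\pi/(2a)$, has period $2\pi i$, and is real on the real axis. On our strip, for $|t|\le\pi$, it satisfies $\mathrm{Re}\,h\ge\gamma e^{-a|t|}$ and $|h|=O(e^{-a|t|})$.

Now $e^{a(t_1-t_0)}$ is a fixed power of $\Lambda$ with exponent above $1$. Also $|1-e^{-z}|\le|z|$ when $\mathrm{Re}\,z\ge0$. Therefore $|G|\le1$ on the strip, and
$$|G(s)|\le e^{-2\Lambda}\ \text{ for }|t|\le t_0,\qquad|1-G(s)|=O(e^{-a(t_2-t_1)})\ \text{ for }t_2\le|t|\le\pi.\tag{5}$$

*Step 3: the coefficients.* Expand $GF_0$ as a Laurent series $\sum_x\tilde f_xe^{sx}$ in $e^s$. Its coefficients are real. By (4) and (5), on the whole strip we have $|GF_0|\le C_0$ and $|GF_0-F_0|\le\Lambda^{-\Omega(1)}$. Cauchy's estimates give
$$|\tilde f_x|\le C_0e^{-\theta|x|},\qquad|\tilde f_x-g_xe^{-\theta^2x^2}|\le\Lambda^{-\Omega(1)}e^{-\theta|x|}.\tag{6}$$
Let $f$ be the restriction of $\tilde f$ to $[-N,N]$.

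After multiplication by $e^{\theta_0|x|}$, the errors in (6) sum to $O(\Lambda^{-\Omega(1)}/\nu)=o(1)$. The factor $e^{\theta_0|x|-\theta^2x^2}\mathbf 1_{|x|\le N}$ is at most $e^{1/4}$ and tends to $1$ for each $x$. Dominated convergence proves (a).

*Step 4: all temperatures.* Let $|t|\le t_0$. The sum on the right side of (b) is at least $\max\{1,e^{N(|\beta|-\theta_0)}\}$.

If $|\beta|\le\theta-\nu$, then (4)–(6) bound the left side of (b) by
$$C_0e^{-2\Lambda}+2C_0\sum_{x>N}e^{-\nu x}\le C_0(1+2/\nu)e^{-2\Lambda}\le e^{-\Lambda}.$$
If $|\beta|>\theta-\nu=\theta_0+\nu$, then (6) bounds it by
$$C_0\sum_{|x|\le N}e^{-\nu|x|}e^{(|\beta|-\theta_0-\nu)|x|}\le C_0(1+2/\nu)e^{-\nu N}e^{N(|\beta|-\theta_0)}\le e^{-\Lambda}e^{N(|\beta|-\theta_0)}.$$
This proves (b). ∎

### 5.2 Making both sequences log-concave

We next give the base sequence just enough curvature to absorb the perturbation with either sign. Put $A=2\lambda\theta_0$ and
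$$w_x=A|\nabla^2u_x|+2A\theta_0\big(|u_{x-1}|+|u_{x+1}|\big)+A^2\big(u_{x-1}^2+2u_x^2+u_{x+1}^2\big).$$
This sequence is supported in $[-N-1,N+1]$. By Proposition 15(a),
$$\sum_xw_x=2\lambda\theta_0(1+o(1)).$$

Let $k_1=\lfloor n/3\rfloor$ and $k_2=\lfloor2n/3\rfloor$. Since $n\ge\Lambda^{3/2}$, we have $N/n=o(\theta_0)$. In particular, the two windows $k_j+[-N-1,N+1]$ are disjoint and lie in $[n/4,3n/4]$.

Let $b^\circ$ be the positive sequence with $b^\circ_0=b^\circ_1=1$ and with curvature $w_{k-k_1}+w_{k-k_2}$ at each interior index $k$. We take $b=b^\circ$. For the last assertion of Theorem 9, we take $b_k=\binom nkb^\circ_k$ instead.

The binomial factor has curvature $O(1/n)$ in the windows. So in either case, the slopes of $b$ within a window span at most $\sum_xw_x+O(N/n)\le2\theta_0$. We can therefore choose $\beta_j$ so that the sequence
$$b^{(j)}_x=\frac{b_{k_j+x}e^{\beta_jx}}{b_{k_j}},\qquad|x|\le N+1,$$
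has all slopes in $[-\theta_0,\theta_0]$. In particular, $b^{(j)}_x\ge e^{-\theta_0|x|}$. Define
$$r_{k_j+x}=(-1)^j\frac{Af_x}{b^{(j)}_x}\quad(j=1,2,\ |x|\le N),$$
with $r_k=0$ at all other indices, and set $c^\pm_k=b_k(1\pm r_k)$.

**Proposition 16.** *We have $\max_k|r_k|=o(1)$, and both sequences $b^\circ_k(1\pm r_k)$ are log-concave.*

*Proof.* In window $j$, write $r_{k_j+x}=(-1)^jAu_xv_x$, where $v_x=e^{-\theta_0|x|}/b^{(j)}_x\in(0,1]$. Thus $|r_k|\le A\|u\|_\infty=o(1)$.

Consecutive values of $\log v$ differ by at most $2\theta_0$, and hence so do consecutive values of $v$. Therefore
$$|\nabla^2r_{k_j+x}|\le A|\nabla^2u_x|+2A\theta_0\big(|u_{x-1}|+|u_{x+1}|\big).$$
Since $|\log(1+y)-y|\le y^2$ for $|y|\le\frac12$, it follows that $|\nabla^2\log(1\pm r)_{k_j+x}|\le w_x$. This is the curvature of $b^\circ$ at that index. Outside the windows the second difference vanishes. ∎

The slopes of $b^\circ(1\pm r)$ are $o(1)$, and those of $\binom nk$ lie in $[-\log n,\log n]$. So $c^+$ and $c^-$ lie in the classes claimed in Theorem 9.

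### 5.3 Comparing the two instances

The next lemma converts a bound at complex parameters into a relative bound after Gaussian smoothing.

**Lemma 17.** *Let $p$ be positive and log-concave on $\{-N,\dots,N\}$, and let $|\phi_x|\le p_x$. Suppose that*
$$\Big|\sum_x\phi_xe^{(\beta+it)x}\Big|\le e^{-\Lambda}\sum_xp_xe^{\beta x}$$
*for all real $\beta$ and all $|t|\le t_0$. Then for real $\alpha$ and $\tau\ge1$,*
$$|Z_\tau(\alpha\mid\phi)|\le2(2N+1)\big(e^{-\Lambda}+2e^{-\tau^2t_0^2/2}\big)Z_\tau(\alpha\mid p).$$

*Proof.* Let $m$ maximize $p_xe^{\alpha x-x^2/(2\tau^2)}$. Let $s_-\ge s_+$ be the slopes of $p$ just before and just after $m$, with infinite values at the ends of the support. Maximality gives
$$\alpha-\frac{m+1/2}{\tau^2}\le-s_+,\qquad-s_-\le\alpha-\frac{m-1/2}{\tau^2}.$$
So there is $y$ with $|y-m|\le\frac12$ such that $\beta=\alpha-y/\tau^2$ lies in $[-s_-,-s_+]$. For this $\beta$, the index $m$ is a mode of $p_xe^{\beta x}$.

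The weights $e^{\alpha x-x^2/(2\tau^2)}$ are proportional to
$$e^{\beta x}e^{-(x-y)^2/(2\tau^2)}=e^{\beta x}\,\mathbb E[e^{iW(x-y)}],\qquad W\sim N(0,\tau^{-2}).$$
Put $M=\sum_xp_xe^{\beta x}$. The sum of $\phi$ against these rescaled weights has absolute value at most $(e^{-\Lambda}+\Pr[|W|>t_0])M$, and $\Pr[|W|>t_0]\le2e^{-\tau^2t_0^2/2}$. The sum of $p$ against them is at least its term at $m$, which is at least $e^{-1/8}M/(2N+1)$. ∎

*Proof of Theorem 9.* The values of $\log(c^+_k/c^-_k)$ at $k_1$ and $k_2$ have opposite signs. Each has absolute value at least
$$2Af_0=(1+o(1))\,4\lambda^2\theta g_0=(1+o(1))\frac{2\pi\lambda^4dg_0}{\log\Lambda}>\varepsilon^*.$$
So $\log(c_{k_1}/c_{k_2})$ differs by more than $2\varepsilon^*$ between the two instances. This proves (a).

Since $A\le1$ and $b^{(j)}_x\ge e^{-\theta_0|x|}$, Propositions 15(b) and 16 show that $p=b^{(j)}$ and $\phi=Af$ satisfy the hypotheses of Lemma 17. On the indices $k=k_j+x$ with $|x|\le N$, the sequences $b$ and $c^+-b$ are obtained from $p$ and $(-1)^j\phi$ by multiplying by $b_{k_j}e^{-\beta_jx}$.

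Up to a positive constant, this shift and multiplication preserve the family of weights $e^{\beta k}$. They also preserve the family $e^{\alpha k-k^2/(2\tau^2)}$. Summing over the two disjoint windows, the hypothesis of Lemma 17 at $t=0$ gives (b). Its conclusion gives (c), because $4(2N+1)\le\Lambda^2$. ∎

## 6 Applications

### 6.1 Ultra-log-concave coefficients

The complements of the connected spanning subgraphs of a connected graph with $m$ edges are the independent sets of a matroid. By [1, 4], their counts $c_k$ have the property that $c_k/\binom mk$ is log-concave.

The second pair in Theorem 9 has this property for every $m\ge n$. Using that pair in Section 7 proves Theorem 5(a). We do not claim that the pair arises from graphs. It shows that these inequalities alone cannot improve the rate.

### 6.2 Real-rooted coefficients

As in [13], the useful feature here is the rapid decay of the characteristic function.

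*Proof of Theorem 5(b).* Put $\Lambda=\log(1/\eta)$ and $\nu=\frac12e^{-\pi^2/2}>0.003$. We show that real-rooted $c,c'$ satisfying the hypothesis of Theorem 8 have
$$|\log(c_k/c'_k)|=O(\sqrt\Lambda\,\eta^\nu)\qquad\text{for all }k.$$
Both claims then follow from Algorithm 1 and Proposition 11, with $\mathcal S$ restricted to real-rooted instances.

Fix $k$. Choose $\beta_0$ with $|\beta_0|\le B-1$ such that $k$ is a mode of $\mu=\mu_{\beta_0}(\cdot\mid c)$, and let $\mu'=\mu_{\beta_0}(\cdot\mid c')$. Real-rootedness makes each of these the law of a sum of independent Bernoulli variables. Let $\sigma^2$ be the smaller variance, and let $m$ be the mean of the corresponding law.

Put $\Phi_1(s)=\sum_j\mu(j)e^{s(j-m)}$, and define $\Phi_2$ in the same way from $\mu'$. For real $|s|\le1$, these two functions agree within a factor $e^{\pm2\eta}$. The one with variance $\sigma^2$ is at most $e^{\sigma^2s^2}$ there, because $e^y\le1+y+y^2$ for $|y|\le1$. The identity $|1-p+pe^{it}|^2=1-4p(1-p)\sin^2(t/2)$ also gives
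$$|\Phi_1(it)|,\ |\Phi_2(it)|\le e^{-2\sigma^2t^2/\pi^2}\qquad(|t|\le\pi).\tag{7}$$

Apply Lemma 7 to $F=\Phi_1-\Phi_2$, with $w=\min\{1,\sqrt{\nu\Lambda}/\sigma\}$ and $M=3e^{\nu\Lambda}$. It gives $|F(it)|\le3\eta^\nu$ for $|t|\le\pi w$. If $w<1$, then by (7) the integral of $|F(it)|$ over $\pi w<|t|\le\pi$ is $O(\eta^\nu/\sigma)=O(w\eta^\nu)$. Fourier inversion yields
$$\|\mu-\mu'\|_\infty=O(w\eta^\nu)=O\Big(\frac{\sqrt\Lambda\,\eta^\nu}{1+\sigma}\Big).$$

By Chebyshev's inequality, one of the two laws has an atom of mass $\Omega(1/(1+\sigma))$. So for small $\eta$, the mode of $\mu$ has mass $\mu(k)=\Omega(1/(1+\sigma))$. Hence $\mu'(k)/\mu(k)=1+O(\sqrt\Lambda\,\eta^\nu)$. This ratio is within a factor $e^{\pm\eta}$ of $c'_k/c_k$. ∎

### 6.3 A separation without oracles

For Theorem 6, an elementary pair with an inverse-polynomial gap is enough. We hide the choice between its members behind a unique certificate, which is a standard device.

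*Proof of Theorem 6.* For $m\ge1$ and $0\le k\le4m$, define
$$c^\pm_k=12m\binom{4m}k\pm(-1)^k\binom{2m}m\binom{2m}{k-m}=12m\binom{4m}k(1\pm r_k).$$
Vandermonde's identity gives $|r_k|\le\frac1{12m}$ and $r_{2m}\ge\frac1{12m(2m+1)}$. So $|\nabla^2\log(1\pm r)_k|\le\frac2{3m}$. The curvature of $\binom{4m}k$ is at least
$$\frac1{k+1}+\frac1{4m-k+1}\ge\frac2{3m}.$$
Both sequences are therefore positive and log-concave.

With $z=e^\beta$, their partition functions are
$$12m(1+z)^{4m}\pm\binom{2m}m(-z)^m(1-z)^{2m}.$$
Since $\binom{2m}m\le4^m$ and $4z(1-z)^2\le\frac14(1+z)^4$, the second term is at most $4^{-m}/12$ times the first in absolute value.

Take a language in $(\mathsf{UP}\cap\mathsf{coUP})\setminus\mathsf{BPP}$. Each input has exactly one certificate, of some polynomial length $m$, and we may assume that its first bit records membership. Assign $c^+$ to members and $c^-$ to non-members. The coefficient function is in $\#\mathsf P$: guess the certificate, then create the appropriate number of accepting paths.

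To approximate $Z$ within relative error $\eta\ge4^{-m}$, output $12m(1+z)^{4m}$. For smaller $\eta$, try all $2^m\le\eta^{-1/2}$ certificates and compute $Z$ exactly. This is an FPTAS. On the other hand, an FPRAS for $c_{2m}$, run with accuracy a small multiple of $m^{-2}$, would decide the language. ∎

## 7 Lower bounds on precision and sample complexity

Given $\delta$, fix $\lambda<1$ with $\lambda^7\kappa>\kappa-\delta$. Take the seed of Lemma 10(b), and set $t_0=(1-\lambda)\omega$. With these choices, Theorem 9 has
$$\varepsilon^*\ge\frac{\lambda^7\kappa}{\log\Lambda}.\tag{8}$$

*Proof of Theorem 1(b).* Take $\Lambda=\log(2/\eta)$. For small $\eta$ we have $n\ge\Lambda^{3/2}$, and (8) gives $\varepsilon^*\ge(\kappa-\delta)/\log\log(1/\eta)$.

By Theorem 9(b), the function $Z(\cdot\mid b)$ is a valid $\eta$-counting oracle for both $c^+$ and $c^-$. By Theorem 9(a), an algorithm receiving these answers succeeds with probability at most $\frac12$ on one of them. ∎

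*Proof of Theorem 3.* Take $\Lambda=\log T$. In case (a), use the choices leading to (8) and require $C\ge2/t_0^2$. In case (b), let $t_0=\pi\sqrt{(1+\delta/2)/(1+\delta)}$, and use Lemma 10(a) with any fixed gap $\omega\in(t_0,\pi)$.

For large $C$, in both cases we have
$$\varepsilon\le\varepsilon^*,\qquad\tau\ge1,\qquad\tau^2t_0^2\ge(1+\delta/2)\Lambda.$$

On instance $c$, the answer to a query $\beta$ has density
$$y\mapsto\frac{e^{-y^2/(2\tau^2)}}{\tau\sqrt{2\pi}}\cdot\frac{Z_\tau(\beta+y/\tau^2\mid c)}{Z(\beta\mid c)}.$$
By Theorem 9(b) and (c), the ratio of these densities for $c^+$ and $c^-$ is $1+O(\Lambda^2T^{-1/2-\delta/4})$, uniformly in $y$ and $\beta$. Their Kullback–Leibler divergence is at most their $\chi^2$-divergence, which is $O(\Lambda^4T^{-1-\delta/2})=o(1/T)$.

By the chain rule and Pinsker's inequality, the executions of any adaptive algorithm on $c^+$ and $c^-$, cut off after $8T$ queries, are at total variation distance $o(1)$.

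Suppose that a correct algorithm has expected sample complexity at most $T$ on $c^+$. Consider the event that it halts within $8T$ queries with an answer valid for $c^+$. Under $c^+$, this event has probability at least $\frac34-\frac18=\frac58$. Under $c^-$ it has probability at most $\frac14$, by Theorem 9(a). This is a contradiction for large $T$. ∎

*Proof of Corollary 4.* The upper bounds follow from Theorem 2 with $T$ a power of $n$. For the lower bound, apply Theorem 3(a) with $\delta/2$ and $T=n^D$, for each fixed $D\ge1$. Its hypotheses hold for large $n$, because $\log\log T=(1+o(1))\log\log n$. ∎

## A Proof of Lemma 10 (existence of seeds)

For (a), take a smooth, even, non-negative function of period $2\pi$ that vanishes on $[-\omega,\omega]$ but not everywhere. After rescaling, its Fourier coefficients form a seed.

For (b), we use the usual duality for best approximation. Cai and Low [5] used its polynomial version to obtain Bernstein's constant in a different estimation problem.

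Let $X$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R\setminus[-1,1]$. Put
$$\kappa_1=\sup_{0\ne\psi\in X}\frac{2|\psi(0)|}{\|\psi''\|_1}.$$
We claim that $\kappa_1\ge\kappa_0$, and may assume that $\kappa_1$ is finite. By the Hahn–Banach theorem, there is $K\in L^\infty(\mathbb R)$ with $\|K\|_\infty\le\kappa_1$ such that
$$\int K\psi''=2\psi(0)=\int|x|\,\psi''\qquad\text{for all }\psi\in X.$$
The map $\psi\mapsto\psi''$ takes $X$ onto itself. So $|x|-K$ annihilates $X$, and its Fourier transform is supported in $[-1,1]$. It therefore agrees almost everywhere with an entire function $U$ of exponential type at most $1$. By continuity, $\sup_x\big||x|-U(x)\big|\le\kappa_1$. This proves the claim.

Choose $\psi\in X$ with $\psi(0)\ge\frac12\lambda\kappa_0\|\psi''\|_1>0$. Suppose that $\hat\psi$ is supported in $[-D,D]$, where $D>1$. Set $\omega=1/D$ and $g_x=\psi(\omega x)$. By Poisson summation,
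$$\hat g(t)=\frac1\omega\sum_{j\in\mathbb Z}\hat\psi\Big(\frac{t+2\pi j}\omega\Big),$$
which vanishes for $|t|\le\omega$. Moreover,
$$\nabla^2g_x=\int\psi''(y)\,(\omega-|y-\omega x|)_+\,dy,$$
and the triangular weights sum over $x$ to $\omega$. Hence $\|\nabla^2g\|_1\le\omega\|\psi''\|_1$. Dividing $g$ by $\|\nabla^2g\|_1$ gives the required seed. ∎

## B Proof of Lemma 12 (the kernel)

Choose $U$ entire of exponential type at most $1$ with $\sup_x\big||x|-U(x)\big|\le\kappa_0/\lambda$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near the origin. Put $\chi_S(x)=\chi(x/S)$ and
$$J(x)=\tfrac12\chi_S(x)\big(|x|-U(x)\big).$$
This function has the required support and size.

We have $(\frac12|x|\chi(x))''=\delta_0+Q$ for a smooth compactly supported function $Q$. So $J''=\delta_0-P$, where
$$P(x)=\tfrac12(\chi_SU)''(x)-S^{-1}Q(x/S).$$
The first bound on $\hat P$ follows from $\hat P(t)=1+t^2\hat J(t)$ and $\|J\|_1=O(S)$.

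For the second bound, let $|t|>1/\lambda$. The last term of $P$ has transform $-\hat Q(St)$, which is $O((S|t|)^{-p})$ for every fixed $p$.

The distribution $\hat U$ is supported in $[-1,1]$, so it has some finite order $m$. The transform of $\chi_SU$ is $(2\pi)^{-1}\hat U*\hat\chi_S$, where $\hat\chi_S(t)=S\hat\chi(St)$. Its absolute value at $t$ is therefore at most a constant times
$$\max_{j\le m}\ \sup_{|v|\le\lambda^{-1/2}}\big|\hat\chi_S^{(j)}(t-v)\big|=O\big(S^{m+1}(S|t|)^{-p}\big).$$
Multiplying by $t^2$, taking $p=m+7$, and integrating over $|t|>1/\lambda$ gives $O(S^{-6})$. ∎
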